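# A KAM theorem for trace-optimization of polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is the smallest normalized trace of a polynomial in noncommuting (nc) variables attained at a tuple of matrices, at least when the polynomial is generic and minimizers cannot escape to infinity? We show that the answer is negative in $n\ge5$ symmetric variables and every even degree $2d\ge4$. For a set of polynomials of positive Lebesgue measure, the minimum over each matrix size is attained in a fixed ball, but matrices of size at most $N$ miss the infimum by $N^{-4+o(1)}$. The infimum is attained in a tracial von Neumann algebra. The minimizer is unique in distribution and generates the $2\times2$ matrices over an irrational rotation algebra.

For $n\ge6$ the infimum is moreover transcendental over the field generated by the coefficients. The tracial semidefinite hierarchy then converges to it without ever reaching it. The main ingredient is a Kolmogorov normal form in a weighted group algebra of the free group.

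## 1. Introduction

Two unitary matrices can commute up to a scalar only if that scalar is a root of unity.

This article shows that this obstruction governs the trace-minimum of a set of nc polynomials of positive measure. No change of relaxation order, and no increase of the matrix size, produces a trace-minimizer for these polynomials.

**1.1. Motivation.** Burgdorf, Cafuta, Klep and Povh [BCKP13] bound the smallest trace $f_*$ of an nc polynomial $f$ by a semidefinite program. If the dual program has a *flat* optimizer, the bound is exact and they construct matrices attaining it. Klep and Povh [KP16] extend the method to a hierarchy for constrained problems. How often does this procedure succeed? In commuting variables the answer is due to Nie [Nie13, Nie14]: under the archimedean condition, Lasserre's hierarchy has finite convergence and flat truncations for generic data.

Several failures are known in the noncommutative setting. Infima over matrices need not be attained, by the non-closure theorems of Slofstra [Slo19], Dykema, Paulsen and Prakash [DPP19], and Musat and Rørdam [MR20]. For the related NPA hierarchy, finite convergence can fail [FKM+25], and the set of quantum behaviors is not semialgebraic [GJL26]. These results rest on specially designed objectives or families. By themselves they are compatible with success for almost every polynomial.

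The refutation of Connes' embedding conjecture [JNVWY20], for which explicit polynomials are now available [WZ26, Wan26], gives a failure that survives perturbation: the hierarchy may converge to a value below the matrix infimum. It does not tell us whether that infimum is generically attained, or whether the hierarchy generically reaches its own limit. We answer both questions, using polynomials for which the two values agree.

**Example 1.1.** Let $\lambda=e^{i\varphi}$ and minimize $\operatorname{Tr}|uv-\lambda vu|^2$ over unitary matrices. The infimum is $0$. Taking determinants shows that it is attained only if $\lambda$ is a root of unity.

Now add $\varepsilon\operatorname{Re}\operatorname{Tr}u$. For $u=\operatorname{diag}(e^{it_j})$ and $v$ the cyclic shift, the objective becomes the average of
$$2-2\cos(t_{j+1}-t_j-\varphi)+\varepsilon\cos t_j .$$
This is a chain of Frenkel–Kontorova type [AL83]. The perturbation favors periodic configurations, but Kolmogorov–Arnold–Moser (KAM) theory suggests that badly approximable rotations survive. We must show that they survive perturbations of *all* coefficients, and that they beat *all* competing tuples of matrices.

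**1.2. Notation.** Let $\operatorname{Sym}\mathbb R\langle\underline X\rangle_{\le2d}$ be the space of symmetric real nc polynomials of degree at most $2d$ in $n$ symmetric letters, with Lebesgue measure $\operatorname{vol}$. Write $\operatorname{Tr}$ for the normalized trace, and put
$$f_{*,N}=\inf\{\operatorname{Tr}f(\underline A)\mid \underline A\text{ real symmetric of size}\le N\},\qquad f_*=\inf_Nf_{*,N}.$$
The field generated by the coefficients of $f$ is $\mathbb Q(f)$. The bound $f^{(k)}$ is the supremum of all $a$ such that $f-a$ is a sum of commutators and of terms $g^*g$ and $g^*(4-X_i^2)g$ of degree at most $2k$.

A *tracial algebra* is a von Neumann algebra with a faithful normal tracial state $\tau$, and $\|x\|_2^2=\tau(x^*x)$. Each one embeds, preserving the trace, in a $\mathrm{II}_1$ factor. The *rotation algebra* $\mathcal T_\theta$ is the universal $C^*$-algebra of two unitaries with $uv=e^{2\pi i\theta}vu$. For irrational $\theta$ it is simple and has a unique tracial state, under which $u$ is Haar distributed [Dav96, Ch. VI].

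**1.3. Results and reader's guide.**

**Theorem 1.2.** *Let $n\ge5$, $d\ge2$ and $0<\delta<1$. There are a nonempty bounded open set $\mathcal O\subseteq\operatorname{Sym}\mathbb R\langle\underline X\rangle_{\le2d}$ and a measurable set $\mathcal E\subseteq\mathcal O$ with*
$$\operatorname{vol}\mathcal E\ge(1-\delta)\operatorname{vol}\mathcal O$$
*such that the following holds. For $f\in\mathcal O$, the minimum of $\operatorname{Tr}f$ over each matrix size is attained at matrices of norm less than $2$. For $f\in\mathcal E$:*

(a) *No tuple of matrices attains $f_*$, and $f_{*,N}-f_*=N^{-4+o(1)}$.*

(b) *The minimum of $\tau(f(x))$ over self-adjoint tuples in all tracial algebras exists and equals $f_*$. All minimizers have the same moments. Each generates a $C^*$-algebra isomorphic to $M_2(\mathcal T_\theta)$, for an irrational $\theta$ depending on $f$.*

(c) *If $n\ge6$, then $f_*$ is transcendental over $\mathbb Q(f)$.*

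**Corollary 1.3.** *For $f\in\mathcal E$, the dual program of* [BCKP13] *has no flat optimizer. If $n\ge6$, then $f_*$ is not the value of any semidefinite program whose data are algebraic over $\mathbb Q(f)$. In that case $f^{(k)}\to f_*$, but $f^{(k)}<f_*$ for every $k$.*

The proof has three parts.

First, Section 2 puts every small analytic perturbation of Example 1.1 into a normal form, after adjusting one parameter. The scheme is Kolmogorov's [Kol54], with a counterterm as in Moser [Mos67]. The small divisors are those in Connes' computation of the Hochschild cohomology of the noncommutative torus [Con85]. Changes of variables by nc power series are also used in free transport [GS14]. We run the iteration over the *free* group, so the normal form holds at every pair of unitaries and certifies a global minimum.

Second, Section 3 reduces an open set of unconstrained problems in symmetric variables to such perturbations. This is a Lyapunov–Schmidt reduction, made global by a rounding argument.

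Third, Section 4 identifies the minimizers, proves transcendence, and estimates the measure.

## 2. A normal form for pairs of unitaries

In this section we prove the KAM theorem and derive its consequences for minimization. Fix $\gamma>0$ and $\varphi\in[-\pi/4,\pi/4]$ such that $\lambda=e^{i\varphi}$ satisfies
$$|\lambda^k-1|\ge\gamma k^{-2}\qquad(k\ge1).\tag{1}$$
The letter $K$ and the symbol $O(\cdot)$ denote constants and bounds that depend only on $\gamma$. The value of $K$ may change from line to line.

**2.1. Series in two unitaries.** To keep track of parameters we use series with variable coefficients. Given a box $\prod_j[-R_j,R_j]$, let $\mathbb K$ be the Banach algebra of complex power series $\sum k_\alpha p^\alpha$ with finite norm $\sum|k_\alpha|R^\alpha$. Its involution conjugates the coefficients.

Let $\mathbb F$ be the free group on $u,v$, with word length $|\cdot|$. For $\rho\ge0$ let $\mathcal A_\rho$ be the Banach $*$-algebra of series
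$$a=\sum_{g\in\mathbb F}a_gg,\qquad a_g\in\mathbb K,\qquad\|a\|_\rho=\sum\|a_g\|e^{\rho|g|}<\infty .$$
We only use $\rho\le1$, so there is no conflict with the trace norm $\|\cdot\|_2$. Define $\mathcal Q_\rho$ in the same way from series $Q=\sum Q_{g,h}\,g\otimes h$ with weights $e^{\rho(|g|+|h|)}$, and put
$$Q[y]=\sum Q_{g,h}\,gyhy,\qquad L_Qy=\sum Q_{g,h}(gyh+hyg).$$

A series can be evaluated at a point of the box and two unitaries in a tracial algebra. Write $a\approx b$ if $\operatorname{Re}\tau(a)=\operatorname{Re}\tau(b)$ under every evaluation. For example,
$$Q[x+y]\approx Q[x]+(L_Qy)x+Q[y].\tag{2}$$
A *substitution* is a continuous unital $\mathbb K$-linear $*$-homomorphism $\mathcal A_\rho\to\mathcal A_{\rho'}$. It sends $u,v$ to unitaries and therefore preserves $\approx$.

Set
$$w=uvu^{-1}v^{-1},\quad c=\bar\lambda w,\quad r=c-1,\quad m=1/\cos\varphi,\quad E_s=-2(1-is)w .$$
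Then $r^*=-rc^{-1}$ and $r+r^*=-r^*r$. In particular,
$$E_{\tan\varphi}=-2mc\approx-2m+m\,r^*r.\tag{3}$$

**2.2. Kolmogorov's normal form.**

**Theorem 2.1.** *Let $H\in\mathcal A_1$ satisfy $\|H\|_1\le\varepsilon$, where $\varepsilon$ is sufficiently small in terms of $\gamma$. There are self-adjoint $t,e\in\mathbb K$, a series $Q\in\mathcal Q_{1/2}$, and a substitution $\Psi:\mathcal A_1\to\mathcal A_{1/2}$ such that*
$$\Psi(E_{\tan\varphi+t}+H)\approx e+m\,r^*r+Q[r],$$
$$\|t\|\le K\varepsilon,\qquad\|Q\|_{1/2}\le K\varepsilon,\qquad\|\Psi(a)-a\|_{1/2}\le K\varepsilon\|a\|_1\quad(a\in\mathcal A_1).$$
*For fixed $H$, the elements $t,e$ are Borel functions of $\varphi$. At parameter values where $H$ vanishes, $t=0$ and $\Psi$ is the identity.*

The proof needs a division lemma and a Newton step. Let $\mathcal B_\rho$ be the Banach $*$-algebra of series $\sum x_{jk}u^jv^k$ over $\mathbb K$, with the relation $uv=\lambda vu$ and weights $e^{\rho(|j|+|k|)}$. The quotient map $\pi:\mathcal A_\rho\to\mathcal B_\rho$ is contractive and $\pi(r)=0$. Reading $u^jv^k$ as an element of $\mathbb F$ gives an isometric linear section $\iota$. Put $\operatorname{Sk}x=(x-x^*)/2$.

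**Lemma 2.2.** *Let $0<\delta\le\rho\le1$ and $a\in\mathcal A_\rho$.*

(a) *We have $a=\iota\pi(a)+\sum Q_{g,h}\,grh$ with $\|Q\|_{\rho-\delta}\le K\delta^{-2}\|a\|_\rho$.*

(b) *We have $a\approx e+br$ with $e\in\mathbb K$, $\|e\|\le\|a\|_\rho$ and $\|b\|_{\rho-\delta}\le K\delta^{-4}\|a\|_\rho$.*

(c) *We have $ar\approx br+Q[r]$ with $\|b\|_\rho=\|\operatorname{Sk}\pi(a)\|_\rho$ and $\|Q\|_{\rho-\delta}\le K\delta^{-2}\|a\|_\rho$.*

*Proof.* (a) We have $uv-\lambda vu=\lambda rvu$. Multiplying on both sides by inverses of generators gives the corresponding identities for exchanging $u^{\pm1}$ and $v^{\pm1}$. A word of length $l$ is brought into the order $u^jv^k$ by at most $l^2$ exchanges. Each contributes a unimodular multiple of some $grh$ with $|g|+|h|\le l+4$. Now sum over words and use $l^2e^{-\delta l}\le K\delta^{-2}$.

(b) A term $grh$ has the same trace as $hgr$. By (a) it remains to treat $u^jv^k\ne1$. Put $l=|j|+|k|$. If $k\ne0$, the word $u(u^jv^k)u^{-1}$ has the same trace as $u^jv^k$, while its image under $\iota\pi$ is $\lambda^ku^jv^k$. Hence
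$$(1-\lambda^k)\,\tau(u^jv^k)=\tau(b'r),$$
where $b'$ is a sum of at most $(l+2)^2$ unimodular multiples of words of length at most $l+6$. If $k=0$, conjugate by $v$ instead. By (1), dividing by the scalar costs at most $l^2/\gamma$. Sum over $j,k$.

(c) Put $b=\iota\operatorname{Sk}\pi(a)$, and let $h$ be the self-adjoint part of $a$. Then $\pi(a-b-h)=0$, so (a) writes $(a-b-h)r$ as $Q'[r]$ with the required bound. Finally,
$$hr\approx\tfrac12h(r+r^*)=\tfrac12hrc^{-1}r.\qquad\blacksquare$$

Put $Q^0=-m(1\otimes c^{-1})$ and $b^0=2i\lambda$. Thus $Q^0[r]=m\,r^*r$ and $2iw=2i\lambda+b^0r$.

**Lemma 2.3.** *Let $\frac12\le\rho-3\delta<\rho\le1$. Suppose*
$$\|a\|_\rho\le\epsilon,\qquad\|b-b^0\|_\rho+\|Q-Q^0\|_\rho\le\tfrac14,$$
*and $\delta^{-3}\epsilon$ is sufficiently small in terms of $\gamma$. There are a self-adjoint $t\in\mathbb K$ with $\|t\|\le2\epsilon$ and a contractive substitution $\Phi:\mathcal A_\rho\to\mathcal A_{\rho-3\delta}$ such that*
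$$\Phi\big((a+tb)r+Q[r]\big)\approx e_++a_+r+Q_+[r],\qquad\Phi(br)\approx e'_++b_+r .$$
*Here $\|a_+\|_{\rho-3\delta}\le K\delta^{-8}\epsilon^2$. The norms of $e_+,e'_+\in\mathbb K$, of $\Phi-\mathrm{id}$, and of $b_+-b$ and $Q_+-Q$ at $\rho-3\delta$ are at most $K\delta^{-6}\epsilon$.*

*Proof.* We first solve
$$\operatorname{Sk}\pi(a+tb+L_Q\iota x)=0\tag{4}$$
for a self-adjoint $t\in\mathbb K$ and a skew-adjoint $x\in\mathcal B_\rho$ with $x_{00}=0$. For $(b,Q)=(b^0,Q^0)$, the linear part of (4) is
$$(t,x)\mapsto\frac{2i}{m}t-2mx .$$
This is a real-linear isomorphism onto the skew-adjoint part of $\mathcal B_\rho$. Its inverse has norm at most $1$ for the norm $\|t\|+\|x\|_\rho$. The linear part for $(b,Q)$ differs from it by at most $\frac12$. A Neumann series therefore solves (4), with $\|t\|+\|x\|_\rho\le2\epsilon$.

Next, the equation
$$\xi_1-v\xi_1v^{-1}+u\xi_2u^{-1}-\xi_2=x\tag{5}$$
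is solved in $\mathcal B_{\rho-\delta}$ by
$$\xi_1=\sum_{j\ne0}\frac{x_{j0}}{1-\lambda^{-j}}u^j,\qquad\xi_2=\sum_{j,\;k\ne0}\frac{x_{jk}}{\lambda^k-1}u^jv^k .$$
Replace $\xi_i$ by $\operatorname{Sk}\iota(\xi_i)\in\mathcal A_{\rho-\delta}$. Since $x$ is skew-adjoint, (5) still holds after applying $\pi$. By (1),
$$\|\xi_i\|_{\rho-\delta}\le\mu:=K\delta^{-2}\epsilon,$$
and we may assume $\epsilon\le\mu\le\delta$.

Define $\Phi(u)=e^{\xi_1}u$ and $\Phi(v)=e^{\xi_2}v$. Until the last paragraph of the proof, unmarked norms are taken at $\rho-2\delta$. For a word $g$ of length $l$,
$$\|\Phi(g)\|\le e^{\rho l},\qquad\|\Phi(g)-g\|\le e^{(\rho-2\delta)l}(e^{\mu l}-1)\le\delta^{-1}\mu e^{\rho l}.$$
The same estimates hold when $\Phi$ acts on both factors of $g\otimes h$.

Put $y=\Phi(r)-r$. Then $\|y\|\le K\mu$. In the quotient algebra,
$$\pi\Phi(c)=\pi\big(e^{\xi_1}\,e^{u\xi_2u^{-1}}\,e^{-v\xi_1v^{-1}}\,e^{-\xi_2}\big),$$
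so (5) gives $\|\pi(y)-x\|\le K\mu^2$. By (2),
$$\Phi\big((a+tb)r+Q[r]\big)\approx\tilde ar+\Phi(Q)[r]+\big(\Phi(a+tb)y+\Phi(Q)[y]\big),\tag{6}$$
where $\tilde a=\Phi(a+tb)+L_{\Phi(Q)}y$. The last bracket has norm at most $K\mu^2$. Also $\|\tilde a\|\le K\mu$, and comparison with (4) gives
$$\|\operatorname{Sk}\pi(\tilde a)\|\le K\delta^{-1}\mu^2 .$$

Now pass to $\rho-3\delta$. Apply Lemma 2.2(c) to $\tilde ar$ and Lemma 2.2(b) to the last bracket in (6). This gives the first formula, with
$$\|a_+\|\le K\delta^{-4}\mu^2,\qquad\|Q_+-Q\|\le K\delta^{-2}\mu,\qquad\|e_+\|\le K\mu^2 .$$
For the second, write $\Phi(br)=\Phi(b)r+\Phi(b)y$ and apply Lemma 2.2(b) to the last term. This gives $\|b_+-b\|\le K\delta^{-4}\mu$ and $\|e'_+\|\le K\mu$. ∎

*Proof of Theorem 2.1.* By (3) and Lemma 2.2(b),
$$E_{\tan\varphi}+H\approx e_0+a_0r+Q^0[r],\qquad\|a_0\|_{3/4}\le\epsilon_0:=K\varepsilon .$$
Iterate Lemma 2.3, starting from $(a_0,b^0,Q^0)$, with
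$$\rho_0=\tfrac34,\qquad\delta_k=2^{-k}/24,\qquad\rho_{k+1}=\rho_k-3\delta_k>\tfrac12 .$$
Put $\epsilon_k=1000^{-k}\epsilon_0$. For small $\epsilon_0$ we have
$$K\delta_k^{-8}\epsilon_k^2\le\epsilon_{k+1},\qquad\sum_k\delta_k^{-6}\epsilon_k=O(\varepsilon).$$
Hence the hypotheses of the lemma persist, and $\|a_k\|_{\rho_k}\le\epsilon_k$.

Let $\Psi_k=\Phi_{k-1}\circ\cdots\circ\Phi_0$. Since $E_{s+t}=E_s+2itw$, induction gives
$$\Psi_k(E_{\tan\varphi+t_0+\dots+t_{k-1}}+H)\approx e_k+a_kr+Q_k[r],\qquad\Psi_k(2iw)\approx e'_k+b_kr .$$
The series $\sum t_k$ converges. The increments of $e'_k$, $e_k$, $Q_k$ and $\Psi_k:\mathcal A_1\to\mathcal A_{1/2}$ are summable, with sums $O(\varepsilon)$. Pass to the limit, put $Q=\lim Q_k-Q^0$, and take for $e$ the self-adjoint part of $\lim e_k$.

Every step consists of explicit formulas in $\lambda$ and convergent series, which gives the Borel dependence. At a parameter value where $H=0$, all the $a_k$, $t_k$ and $\xi_i$ vanish. ∎

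**2.3. Minimizers and the twist inequality.** Now let the parameters be $(s,z)\in[-1,1]\times\Pi$, where $\Pi$ is a box. For $\|H\|_1\le\varepsilon$ consider
$$F_{s,z}(U,V)=\operatorname{Re}\tau\big((E_s+H_{s,z})(U,V)\big).\tag{7}$$
Fix $0<\alpha\le\frac14$, and let $\mathcal D$ be the set of $\varphi\in[-\alpha,\alpha]$ satisfying (1).

**Proposition 2.4.** *Let $\varepsilon$ be sufficiently small in terms of $\alpha,\gamma$. For $\varphi\in\mathcal D$ and $z$ in the interior of $\Pi$, there are real numbers $s=s(\varphi,z)$ and $e=e(\varphi,z)$, and a map $\psi$ given by two unitary series, with the following properties.*

(a) *The functions $s,e$ are Borel, and real analytic in $z$. We have $|s-\tan\varphi|\le K\varepsilon$, and $\psi$ depends continuously on $z$. If $H_{\cdot,z}=0$, then $s=\tan\varphi$ and $\psi=\mathrm{id}$.*

(b) *The map $\psi$ permutes the pairs of unitaries of every unital $C^*$-algebra, and moves them by at most $K\varepsilon$ in norm. In a tracial algebra,*
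$$F_{s,z}(\psi(u,v))=e+(m+O(\varepsilon))\,\|uvu^*v^*-e^{i\varphi}\|_2^2.\tag{8}$$

(c) *For $\varphi,\varphi'\in\mathcal D$,*
$$|s(\varphi,z)-s(\varphi',z)|\ge(1-\alpha^2-K\varepsilon)\,|\varphi-\varphi'|.$$

*Proof.* (a) Apply Theorem 2.1. For $|s|\le\frac12$ we have $|\partial_st|\le\|t\|\le K\varepsilon$. So $s=\tan\varphi+t(s,z)$ has a unique solution in this interval. It is Borel by iteration, and analytic in $z$ by the implicit function theorem. Evaluate $e$ and $\Psi$ at $(s,z)$, and put $\psi=(\Psi(u),\Psi(v))$.

(b) The unitaries $a=\Psi(u)u^{-1}$ and $b=\Psi(v)v^{-1}$ equal $1+O(\varepsilon)$ in $\mathcal A_{1/2}$. A word of length $l$ is $l$-Lipschitz on pairs of unitaries, so $a,b$ are $K\varepsilon$-Lipschitz. The equation $\psi(u,v)=(U,V)$ says that $(u,v)$ is a fixed point of the contraction
$$(u,v)\mapsto\big(a(u,v)^*U,\ b(u,v)^*V\big).$$
It therefore has exactly one solution. Formula (8) follows from $|\tau(grhr)|\le\|r\|_2^2$.

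(c) Primes refer to $\varphi'$. Choose pairs $P_0,P_0'$ of unitaries in tracial algebras with $w(P_0)=e^{i\varphi}$ and $w(P_0')=e^{i\varphi'}$. Put $P=\psi(P_0)$, $P'=\psi'(P_0')$, and
$$R=\|w(\psi^{-1}P')-e^{i\varphi}\|_2,\qquad R'=\|w(\psi'^{-1}P)-e^{i\varphi'}\|_2 .$$

The pair $\psi^{-1}P'$ is joined to $P_0'$ by a smooth path of unitary pairs that stays within $K\varepsilon$ of $P_0'$. Along it,
$$\tfrac{d}{dt}\tau(\log w)=\tau(w^{-1}\dot w)=0,$$
because $w$ is a multiplicative commutator. (This is the invariant of [Exe93].) Thus $e^{-i\varphi}w(\psi^{-1}P')=e^{ih}$ with $h=h^*$, $\|h\|\le3\alpha$ and $\tau(h)=\varphi'-\varphi$. The same argument applies to $R'$, so
$$\min(R,R')\ge(1-\alpha^2)|\varphi-\varphi'|.\tag{9}$$

Next, $F_{s,z}-F_{s',z}=\operatorname{Re}\tau(D)$, where $\|D-2i(s-s')w\|_1\le K\varepsilon|s-s'|$. Adding the two instances of (8) gives
$$(1-K\varepsilon)(R^2+R'^2)\le\operatorname{Re}\tau(D(P'))-\operatorname{Re}\tau(D(P)).\tag{10}$$
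Apply Lemma 2.2(b) to $\Psi(D)-2i(s-s')w$. We get $\Psi(D)\approx\text{const}+br$ with $\|b\|_0\le(2+K\varepsilon)|s-s'|$. So the right side of (10) is at most $(2+K\varepsilon)|s-s'|R$. Using $\Psi'$ gives the same bound with $R'$. Hence $\min(R,R')\le(1+K\varepsilon)|s-s'|$, and (9) finishes the proof. ∎

## 3. From polynomials to unitaries

In this section we construct an open family of polynomials and reduce its trace-minimization to (7). Fix $n\ge5$ and $d\ge2$. We choose small positive constants $\kappa$, $\omega$, $\varepsilon$, in this order. Constants $K$ may now also depend on $n,d,\kappa,\omega$, but never on $\varepsilon$ or on the tracial algebra.

**3.1. The family.** Name the variables $G,S,T,A,B,Z_1,\dots,Z_{n-5}$ and group them into *blocks*
$$x_1=G,\quad x_2=S,\quad x_3=T,\quad x_4=A+iB,\quad x_{4+j}=Z_j .$$
All blocks except $x_4$ are self-adjoint. Put
$$\phi(t)=(t-1)^2(1+t^{d-2}),\qquad\chi(x)=\phi(x^*x)+\phi(xx^*),$$
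$$\ell_1=0,\qquad\ell_2=(GS+SG)^2,\qquad\ell_3=(GT+TG)^2,$$
$$\ell_4=-[G,A]^2-[G,B]^2-[S,A]^2+(SB+BS)^2,$$
and
$$f_0=\sum_{k=1}^4\omega^k\big(\chi(x_k)+\kappa\ell_k\big).$$
Conjugating coefficients exchanges $x_4$ and $x_4^*$, so $f_0$ is a real symmetric polynomial. All its summands take positive semidefinite values.

Call a tuple $y$ a *model* if $f_0(y)=0$ and $y_k=0$ for $k>4$. In a model, $y_1,y_2$ are anticommuting self-adjoint unitaries. They identify the ambient algebra with some $M_2(M')$, and the other relations give
$$y_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad y_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad y_3=\begin{pmatrix}0&v\\v^*&0\end{pmatrix},\quad y_4=\begin{pmatrix}u&0\\0&u^*\end{pmatrix}$$
for unitaries $u,v\in M'$. Conversely, any $u,v$ give a model $y(u,v)$.

Let $w_1,w_2$ be the symmetric parts of $TATA-TBTB$ and $2TATB$. Both diagonal entries of $(y_3y_4)^2$ are cyclic permutations of $w$. Hence
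$$\tau(w_1(y))+i\,\tau(w_2(y))=\tau(w).\tag{11}$$

Split $\operatorname{Sym}\mathbb R\langle\underline X\rangle_{\le2d}=\mathbb Rw_2\oplus V_1\oplus V_2$. Here $V_1$ involves only the first five variables, and $V_2$ consists of the polynomials in which every word contains some $Z_j$. Fix bases of both spaces. If $n\ge6$, include $-\frac12(AZ_1+Z_1A)$ in the basis of $V_2$. Our family is
$$f_{s,z}=f_0+\eta\big(-2w_1-2sw_2+f_1+\beta(q_0+q_1)\big),\qquad q_0=\sum_j\Big(\frac{Z_j^2}2+\frac{Z_j^{2d}}{2d}\Big),\tag{12}$$
with $|s|\le1$, $f_1\in V_1$ and $q_1\in V_2$. The parameter $z$ lists $\eta$, $\beta$ and the coordinates of $f_1,q_1$. It ranges over the box $\Pi$ in which every coordinate has modulus at most $\varepsilon$. For fixed $\eta,\beta>0$, the map $(s,f_1,q_1)\mapsto f_{s,z}$ extends to an affine isomorphism onto the whole space of polynomials.

Define the gradient, self-adjoint in the blocks $k\ne4$, by
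$$\tfrac d{dt}\big|_{t=0}\,\tau(f(x+t\mu))=\sum_k\operatorname{Re}\tau(\mu_k^*\nabla_kf(x)).$$
We rescale it as follows:
$$\Gamma_k=\omega^{-k}\nabla_kf_{s,z}\quad(k\le4),\qquad\Gamma_k=\nabla_k(q_0+q_1)\quad(k>4).$$
For $\eta,\beta>0$, each $\Gamma_k$ is a positive multiple of $\nabla_kf_{s,z}$.

**3.2. A bound on minimizers.** Write $\|x\|=\max_k\|x_k\|$.

**Lemma 3.1.** *Let $\eta,\beta>0$. The minimum of $\tau(f_{s,z}(x))$ exists over real symmetric matrices of any given size, and also over all tracial algebras. In both cases every minimizer satisfies $\|x\|<2$.*

*Proof.* We have $\Gamma_k(x)=x_kh_k(x_k^*x_k)+\Gamma'_k(x)$, where $h_k=4\phi'$ for $k\le4$ and $h_k(t)=1+t^{d-1}$ for $k>4$. The polynomial $\Gamma'_k$ has degree at most $2d-1$. Its coefficients are bounded by a constant, depending only on $n,d$ and the chosen bases, times $\kappa+\varepsilon\omega^{-4}$. Take $\kappa$ small, and later $\varepsilon$ small. Then for $\varrho\ge2$ and $\|x\|\le\varrho$,
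$$\varrho h_k(\varrho^2)\ge\varrho^{2d-1},\qquad\|\Gamma_k'(x)\|\le\tfrac12\varrho^{2d-1}.$$
Considering a block of largest norm shows that $\Gamma(x)=0$ forces $\|x\|<2$.

A minimizer on the ball $\|x\|\le\varrho$ exists by compactness. For tracial algebras, use the tracial states of the universal $C^*$-algebra of this ball. For small $t>0$ the function $a\mapsto a-tah_k(a^2)$ increases on $[0,\varrho]$. Hence
$$\|x_k-t\Gamma_k(x)\|\le\varrho-t\varrho h_k(\varrho^2)+\tfrac t2\varrho^{2d-1}\le\varrho .$$
So $x-t\Gamma(x)$ stays in the ball. Unless $\Gamma(x)=0$, it has a smaller objective value for small $t$. Thus every minimizer on every ball of radius $\varrho\ge2$ has norm less than $2$. ∎

**3.3. Eliminating the normal directions.** Fix a model $y$. For $k\le4$ define the real-linear involution $\sigma_k(x)=-y_kx^*y_k$ on the $k$th block. Define also the sets of involutions
$$\Sigma_1=\varnothing,\qquad\Sigma_2=\Sigma_3=\{x\mapsto-y_1xy_1\},\qquad\Sigma_4=\{x\mapsto y_1xy_1,\ x\mapsto y_2x^*y_2\}.$$
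The model relations show that the members of $\Sigma_k\cup\{\sigma_k\}$ commute, and that those of $\Sigma_k$ fix $y_k$. All of them preserve $\|\cdot\|$ and $\|\cdot\|_2$. Thus
$$P_k=\prod_{\sigma\in\Sigma_k}\frac{1+\sigma}2,\qquad N_k=1-\frac{1+\sigma_k}2P_k$$
are orthogonal projections for the inner product $\operatorname{Re}\tau(a^*b)$. Put $N_k=1$ for $k>4$. Call $\nu$ *normal* if $N_k\nu_k=\nu_k$ for all $k$. Equivalently, $y_k^*P_k\nu_k$ is self-adjoint for $k\le4$.

These definitions also make sense for the model $y(u,v)$ over $M_2(\mathcal A_1)$, with parameters $(s,z)\in[-1,1]\times\Pi$. We norm this algebra by the sum of the norms of the entries.

**Lemma 3.2.** *There is a normal $\nu$ over $M_2(\mathcal A_1)$, of norm $O(\varepsilon)$, such that $\Xi=y+\nu$ satisfies $N_k\Gamma_k(\Xi)=0$ for all $k$. There is $H\in\mathcal A_1$ with $\|H\|_1\le K\varepsilon$ such that, in the notation* (7),
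$$\tau\big(f_{s,z}(\Xi(u,v))\big)=\eta F_{s,z}(u,v).\tag{13}$$
*At $\eta=0$ we have $\nu_1=\dots=\nu_4=0$, and $H$ is the normalized $2\times2$ trace of $(f_1+\beta(q_0+q_1))(\Xi)$.*

*Proof.* At $z=0$ we have $\Gamma(y)=0$. Let $\Lambda$ be the derivative of $\nu\mapsto(N_k\Gamma_k(y+\nu))_k$ at $\nu=0$, $z=0$, acting on normal vectors. The polynomial $\ell_k$ involves only blocks with index at most $k$. Therefore $\Lambda$ differs, by an operator whose norm tends to $0$ with $\omega$, from a block lower triangular operator that does not depend on $\omega$.

The diagonal blocks of this operator with $k>4$ are identities. For $k\le4$, vary only the $k$th block, by $x$. The quadratic term of $\tau(\chi+\kappa\ell_k)$ is
$$4\|x-\sigma_kx\|_2^2+\kappa\sum_{\sigma\in\Sigma_k}\|x-\sigma x\|_2^2 .$$
So the diagonal block is $16(1-\sigma_k)+4\kappa\sum_{\sigma\in\Sigma_k}(1-\sigma)$. This identity can be computed in the group von Neumann algebra of $\mathbb F$, and hence holds for series. The block is a positive scalar on each joint eigenspace of the involutions within the range of $N_k$. Its inverse there is a real linear combination of products of the involutions, and so is bounded on $M_2(\mathcal A_1)$.

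Choose $\omega$ small enough that $\Lambda$ is invertible, with a bound independent of $\varepsilon$. The remaining terms of the equation either have order at least two in $\nu$ or contain a coordinate of $z$ as a factor. The contraction principle gives a solution of norm $O(\varepsilon)$, unique in a fixed small ball.

At $\eta=0$ the first four equations form a closed system without parameters. The same uniqueness argument gives $\nu_1=\dots=\nu_4=0$ there. Each summand of $f_0$ has two factors vanishing at $y$. Hence $f_0(\Xi)$ is divisible by $\eta^2$ and has norm $O(\varepsilon^2)$. Division by $\eta$ divides the norm by exactly $\varepsilon$. Let $H$ be the normalized $2\times2$ trace of
$$\eta^{-1}f_{s,z}(\Xi)+2(w_1+sw_2)(y).$$
Then $\|H\|_1\le K\varepsilon$, the description at $\eta=0$ holds, and (13) follows from (11). ∎

**3.4. Global comparison.** The next proposition shows that the tuples $\Xi(u,v)$ also beat competitors far away from them.

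**Proposition 3.3.** *Let $f=f_{s,z}$ with $\eta,\beta>0$. Let $M$ be a $\mathrm{II}_1$ factor or a complex matrix algebra of even size, and let $x$ be a tuple in $M$ with $\|x\|\le2$. There are an identification $M=M_2(M')$ and unitaries $u,v\in M'$ such that*
$$\tau(f(x))\ge\tau\big(f(\Xi(u,v))\big),$$
*with equality only if $x=\Xi(u,v)$.*

*Proof.* **Step 1: rounding.** In a maximal abelian subalgebra containing $x_1$, choose a projection $p$ of trace $\frac12$ on which $x_1$ is either nonnegative or nonpositive. Put $y_1=\pm(2p-1)$, with the sign chosen so that $y_1x_1p\ge0$.

For $k=2,3,4$ in turn, choose a unitary $y_k$ in the range of $P_k$ such that
$$y_k^*P_kx_k\ge0 .$$
Note that $P_k$ depends only on the earlier choices. For $k=2,3$, the element $P_kx_k$ has the form $\left(\begin{smallmatrix}0&a\\a^*&0\end{smallmatrix}\right)$. For $k=4$ it has the form $\operatorname{diag}(a,a^*)$, once $y_1,y_2$ are in standard form. In each case, replace $a$ by a unitary from a polar decomposition of $a$.

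With $y_k=0$ for $k>4$, we obtain a model $y=y(u,v)$ for which $x-y$ is normal. Evaluate $\nu$ and $\Xi$ at $(u,v)$. We may assume $\|\nu\|\le\frac12$. The difference $\mu=x-\Xi$ is normal. Put
$$x'=y+\mu=x-\nu,\qquad\Delta=\tau(f_0(x'))^{1/2}.$$

**Step 2: $\|\mu_k\|_2\le K\Delta$ for $k\le4$.** We use the scalar inequality
$$|t-1|\le2|t^2-1|\qquad(t\ge-\tfrac12).\tag{14}$$
Let $g=\operatorname{sign}x_1'$, with $\operatorname{sign}0=1$. Then $\|x_1'-g\|_2\le K\Delta$. The self-adjoint element $b=\frac12(x_2'-gx_2'g)$ anticommutes with $g$. The terms $\ell_2$ and $\chi(x_2)$ of $f_0$ give $\|b-x_2'\|_2\le K\Delta$ and $\|b^2-1\|_2\le K\Delta$. On the support of $b$, the sign of $b$ conjugates $g$ to $-g$. Hence
$$|\tau(g)|\le\tau(1_{\{0\}}(b))\le\|b^2-1\|_2^2\le K\Delta^2 .$$

The element $x_1'$ commutes with $p$, and $y_1x_1'p\ge-\frac12$. By (14), $\|(x_1'-y_1)p\|_2\le K\Delta$. Since $\tau(p)=\frac12$, expanding the squares gives
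$$\|g-y_1\|_2^2=2\|(g-y_1)p\|_2^2\pm2\tau(g)\le K\Delta^2 .$$
This proves the claim for $k=1$.

Suppose it holds for the blocks before $k$. Replacing those blocks of $x'$ by the blocks of $y$ in the relations that make up $\ell_k$ gives $\|x_k'-P_kx_k'\|_2\le K\Delta$. The element $h=y_k^*P_kx_k'$ is self-adjoint and $h\ge-\frac12$. As $h^2=(P_kx_k')^*P_kx_k'$, the term $\chi(x_k)$ gives $\|h^2-1\|_2\le K\Delta$. By (14), $\|h-1\|_2\le K\Delta$. This proves the claim for $k$.

**Step 3: Taylor expansion.** Expand $\tau(f(\Xi+\mu))$ in $\mu$. The linear term vanishes, because $\mu$ is normal and $N_k\nabla_kf(\Xi)=0$. Each higher term is the trace of a word containing at least two entries of $\mu$ or their adjoints. We estimate two such factors in $\|\cdot\|_2$ and all others in operator norm. Put
$$a_1=\sum_{k\le4}\|\mu_k\|_2^2,\qquad a_2=\sum_{k>4}\|\mu_k\|_2^2 .$$

At the base point $y$, the higher terms of $f_0$ sum to $\Delta^2$. Moving the base point to $\Xi$ changes this sum by $O(\varepsilon a_1)$. The higher terms of $\eta(-2w_1-2sw_2+f_1)$ are also $O(\varepsilon a_1)$. In the same way, those of $q_0+q_1$ sum to $\tau(q_0(\mu))+O(\varepsilon(a_1+a_2))$, and $\tau(q_0(\mu))\ge a_2/2$. Step 2 now gives
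$$\tau(f(x))-\tau(f(\Xi))\ge(K^{-1}-K\varepsilon)a_1+\eta\beta(\tfrac12-K\varepsilon)a_2 .$$
Both coefficients are positive for small $\varepsilon$. ∎

## 4. Trace-minima of the family

We now combine the two preceding sections. Fix $\alpha$ and $\gamma$. Take $\varepsilon$ small enough for Section 3, and for Proposition 2.4 applied to the series $H$ of Lemma 3.2. Remove from $\mathcal D$ a Borel null set so that every remaining $\varphi$ also satisfies
$$\inf_{k\ge1}k^{1+\vartheta}|e^{ik\varphi}-1|>0\qquad\text{for all }\vartheta>0.\tag{15}$$
This is possible by the Borel–Cantelli lemma.

**4.1. The minimizers.**

**Proposition 4.1.** *Let $\varphi\in\mathcal D$, let $z$ be an interior point of $\Pi$ with $\eta,\beta>0$, and put $f=f_{s(\varphi,z),z}$. Then $f_*=\eta\,e(\varphi,z)$. Parts* (a) *and* (b) *of Theorem 1.2 hold for $f$, with $\theta=\varphi/2\pi$.*

*Proof.* By (8) and (13),
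$$\tau\big(f(\Xi(\psi(u,v)))\big)=\eta e+\eta(m+O(\varepsilon))\|w-\lambda\|_2^2.\tag{16}$$
Let $x$ be a minimizer over all tracial algebras, and embed its algebra in a $\mathrm{II}_1$ factor. Lemma 3.1, Proposition 3.3 and the surjectivity of $\psi$ show that the minimum is $\eta e$. They also show that $x=\Xi(U,V)$, where $(U,V)=\psi(u,v)$ and $uv=\lambda vu$. Thus $C^*(u,v)\cong\mathcal T_\theta$, and its unique trace determines the moments of $x$.

Clearly $x$ lies in $M_2(C^*(u,v))$. Conversely, for $k\le4$,
$$P_kx_k=y_k(1+y_k^*P_k\nu_k),$$
and the second factor is positive and invertible. So $y_1,\dots,y_4$ are recovered in turn as polar parts inside $C^*(x)$. They generate $M_2(C^*(U,V))$. Finally, Proposition 2.4(b), applied in $C^*(U,V)$ and in $C^*(u,v)$, shows that these two algebras coincide.

It remains to compare $\eta e$ with $f_{*,N}$. Take a real minimizer $x$ of size $k\le N$ and apply Proposition 3.3 to $x\oplus x$. The resulting unitaries in (16) have size $k$. Since $\det w=1$,
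$$|\lambda^k-1|=|\det(\bar\lambda w)-1|\le k\|w-\lambda\|_2 .$$
By (15) and (16), $f_{*,N}-\eta e$ is positive and at least $N^{-4-o(1)}$.

For the reverse bound let $N\ge8$. Dirichlet's theorem gives integers $l$ and $1\le k\le N/4$ with $|k\theta-l|\le8/N$. By (15), $k\ge N^{1-o(1)}$. The clock and shift matrices of size $k$ with $w=e^{2\pi il/k}$ satisfy
$$\|w-\lambda\|\le\frac{16\pi}{kN}\le N^{-2+o(1)}.$$
Inserting them into (16) gives a Hermitian tuple of size $2k$. Realification turns it into a real symmetric tuple of size $4k\le N$ with the same value of $\operatorname{Tr}f$. Hence $f_{*,N}-\eta e=N^{-4+o(1)}$, and $f_*=\eta e$. ∎

**4.2. Transcendence.** An algebraic relation for the optimal value can be continued analytically to $\eta=0$, where an explicit integral rules it out.

**Proposition 4.2.** *Let $n\ge6$ and let $P$ be a nonzero real polynomial in $(s,z,e)$. There are only finitely many $\varphi\in\mathcal D$ for which $P(s(\varphi,z),z,e(\varphi,z))$ vanishes identically in $z$.*

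We begin with the integral. Put
$$h(t)=\min_{Z\in\mathbb R}\Big(\frac{Z^2}2+\frac{Z^{2d}}{2d}-tZ\Big),\qquad I(\zeta)=\frac1{2\pi}\int_0^{2\pi}h(\zeta\cos t)\,dt .$$

**Lemma 4.3.** *The germ of $I$ at $0$ is not an algebraic function.*

*Proof.* We use a standard singularity criterion, cf. [Fla87]. Put $l=2d-2$. The minimizing $Z$ solves $Z+Z^{l+1}=t$, and $h'=-Z$. Lagrange inversion gives
$$Z=\sum_{k\ge0}(-1)^kC_kt^{lk+1},\qquad C_k=\frac1{lk+1}\binom{(l+1)k}{k}.$$
Hence $I(\zeta)=-\zeta^2J(-\zeta^l)$, where
$$J(x)=\sum_{k\ge0}\frac{C_k}{lk+2}\binom{lk+2}{lk/2+1}\frac{x^k}{2^{lk+2}} .$$
By Stirling's formula, the coefficients of $J$ are asymptotic to a positive multiple of $k^{-3}x_0^{-k}$, where $x_0=l^l/(l+1)^{l+1}$. So, as $x\uparrow x_0$, the function $J''(x)$ is asymptotic to a positive multiple of $-\log(x_0-x)$. If $I$ were algebraic, then $J''$ would be too, and its Puiseux expansion would exclude this growth. ∎

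*Proof of Proposition 4.2.* Suppose the identity holds for all $\varphi$ in an infinite set $\mathcal D'$. Divide $P$ by the highest power of a coordinate $z_j$ that divides it. By continuity the identity survives, and setting $z_j=0$ now leaves a nonzero polynomial.

Do this for every coordinate except $\beta$ and the coefficient $\zeta$ of $-\frac12(AZ_1+Z_1A)$. In particular, $\eta$ is set to $0$. We obtain a nonzero polynomial $P_1$ with
$$P_1(s,\beta,\zeta,e)=0\qquad(\varphi\in\mathcal D')$$
on the remaining two-parameter family.

On this family the equations of Lemma 3.2 read $Z_1+Z_1^{2d-1}=\zeta A$, and $Z_j=0$ for $j>1$. Here $A=\operatorname{diag}(\operatorname{Re}U,\operatorname{Re}U)$. Put $m_s=\sqrt{1+s^2}$ and $\lambda_s=(1+is)/m_s$. Then
$$F_{s,z}(U,V)=-2m_s+m_s\|UVU^*V^*-\lambda_s\|_2^2+\beta\,\tau(h(\zeta\operatorname{Re}U)).\tag{17}$$
By (8), the minimum of (17) is $e$. Testing on a pair with commutator $\lambda_s$ and Haar distributed $U$ gives $e\le-2m_s+\beta I(\zeta)$. On the other hand, the minimum is attained at $(U,V)=\psi(u,v)$ with $uv=e^{i\varphi}vu$, so
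$$e\ge-2m_s+\beta\,\tau(h(\zeta\operatorname{Re}U)).$$
As $\beta\downarrow0$, Proposition 2.4(a) gives $s\to\tan\varphi$ and $U\to u$ in norm. Since $u$ is Haar distributed,
$$e':=\frac{e+2m_s}\beta\longrightarrow I(\zeta).$$

The product
$$P_1(s,\beta,\zeta,\beta e'-2m_s)\,P_1(s,\beta,\zeta,\beta e'+2m_s)$$
is even in $m_s$, and hence is a polynomial in $(s,\beta,\zeta,e')$. It is nonzero because both factors are nonzero real analytic functions. It vanishes on our family. Divide by the highest possible power of $\beta$ and let $\beta\downarrow0$. This yields a nonzero polynomial $P_2$ with
$$P_2(\tan\varphi,\zeta,I(\zeta))=0\qquad(\varphi\in\mathcal D',\ |\zeta|<\varepsilon).$$
As $\mathcal D'$ is infinite, $P_2(\tan\varphi,\cdot,\cdot)\ne0$ for some $\varphi\in\mathcal D'$. This contradicts Lemma 4.3. ∎

**4.3. The measure estimate.**

*Proof of Theorem 1.2.* Suppose first that $n\ge6$. To each nonzero polynomial $P^0$ over $\mathbb Q$ in the coefficients of $f$ and one more variable, associate
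$$P(s,z,e)=P^0(f_{s,z},\eta e).$$
This polynomial is nonzero, since the image of $(s,z,e)\mapsto(f_{s,z},\eta e)$ contains an open set. Call $(\varphi,z)$ *good* if none of these countably many $P$ vanishes at $(s(\varphi,z),z,e(\varphi,z))$.

The good pairs form a Borel set. A nonzero real analytic function on an open box has a null zero set. So Proposition 4.2 and Fubini's theorem show that almost every pair is good. If $n=5$, call all pairs good.

Fix $\eta,\beta\in(0,\varepsilon)$ such that $(\varphi,z)$ is good for almost all $(\varphi,f_1,q_1)$. Let $\mathcal O$ consist of the $f_{s,z}$ with these $\eta,\beta$, with $z$ in the interior of $\Pi$, and with $|s|<\tan\alpha+K\varepsilon$. Here $K$ is large enough to include all values $s(\varphi,z)$. This set is bounded and open, and Lemma 3.1 applies to its elements.

Let $\mathcal E$ consist of the $f_{s(\varphi,z),z}\in\mathcal O$ with $(\varphi,z)$ good and $\eta,\beta$ as fixed. It is the image of a Borel set under a Borel map, and hence Lebesgue measurable. Proposition 4.1 gives (a) and (b). Since $f_*=\eta e$, goodness gives (c).

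By Proposition 2.4(c), for almost every $(f_1,q_1)$ the set of $s$ with $f_{s,z}\in\mathcal E$ has measure at least $(1-\alpha^2-K\varepsilon)|\mathcal D|$. Therefore
$$\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal O}\ge\frac{(1-\alpha^2-K\varepsilon)\,|\mathcal D|}{2(\tan\alpha+K\varepsilon)} .$$
The $k$th condition in (1) excludes a set of measure at most an absolute constant times $\gamma k^{-2}$. So $|\mathcal D|\to2\alpha$ as $\gamma\to0$. Choosing $\alpha$, then $\gamma$, and then $\varepsilon$ small makes the ratio at least $1-\delta$. ∎

*Proof of Corollary 1.3.* A flat optimizer would give matrices attaining $f_*$, by [BCKP13, Theorem 3.12] and its proof. This contradicts Theorem 1.2(a).

By the Tarski–Seidenberg theorem, a finite optimal value of a semidefinite program lies in the real closure of the field generated by its data. So the second assertion follows from Theorem 1.2(c).

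The bounds $f^{(k)}$ increase to the minimum of $\tau(f(x))$ over self-adjoint tuples of norm at most $2$ in tracial algebras [KS08, KP16]. By Theorem 1.2(b) and Lemma 3.1, this minimum is $f_*$. Each $f^{(k)}$ is the value of a semidefinite program over $\mathbb Q(f)$, and so differs from $f_*$ when $n\ge6$. ∎

**Remark 4.4.** The argument does not treat $n\le4$, and it does not give transcendence for $n=5$. It shows that $\mathcal E$ has positive measure, but not that it has interior points. Whether non-attainment can hold on a whole open set of polynomials with finite trace-infimum is not decided here.
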